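# Distributed Online Private Learning under a Shared Constraint: Regret on Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nondecomposable online learning, each node controls one coordinate of a global decision and observes one partial derivative of the loss. The standard theory takes the feasible set to be a box, so that independently chosen coordinates always fit together. We ask what happens when the joint decision must lie, in every round, in an arbitrary convex body $K$. We define a quantity $\Gamma_K$ from the widths and axis-parallel chords of the caps of $K$. For every $K$ other than a box, the minimax regret over $T$ rounds on networks of latency $\tau$ is $\sqrt T+\tau\Gamma_K(T/\tau)$, up to one logarithmic factor. For linear losses, $\epsilon$-differential privacy of all messages adds $\min\{T,1/\epsilon\}$, again up to logarithms. Consequently, latency multiplies the regret on every polytope other than a box, whereas it is an additive cost on $\ell_p$ balls with $1<p<\infty$. Every intermediate exponent also occurs: turning the $\ell_4$ disc by $45^\circ$ raises the cost of latency from about $\tau$ to about $\tau^{2/3}T^{1/3}$. For the Euclidean ball we obtain the dimension-free rate $\Theta(\sqrt T+\tau\log(eT/\tau))$ on every static network of diameter $\tau$.

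## 1 Introduction

Nodes that learn a decision together often share a resource as well, such as a power budget or a bound on the norm of a model. A node learns at once how its own coordinate affects the loss, but it learns about the others only after messages have crossed the network. It can react immediately only if the others have left it room to do so, and unused room increases the loss. This paper determines the resulting regret from the shape of the constraint.

### 1.1 Related Works

**Nondecomposable online learning:** The model with one coordinate per node is due to Raginsky et al. [2] and Lee et al. [3]. Cheng, Liao and Li [1] added Laplace noise to the messages. Their framework DPSDA has regret $\mathcal O(\sqrt T)$, with a coefficient depending on the network and the per-round privacy level. Both [1] and [3] analyze product sets.

**Coupled constraints:** Primal-dual methods allow the constraint to be violated and control the total violation [4]. For nonseparable losses and constraints, Pan et al. [5] obtain $\mathcal O(\sqrt T)$ regret and violation, with network-dependent coefficients. Violation-free methods exist for fixed objectives [6]. For adversarial losses and feasibility in every round, the best guarantee we know treats the network as one learner with delayed feedback. This gives $\mathcal O(\sqrt{\tau T})$, which such a learner cannot improve [7].

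**Curvature of the feasible set:** Curved sets permit fast rates when the learner receives hints about the next loss [8]–[10], or when the average gradient stays away from zero [11], [12]. We make neither assumption. We do borrow from Bhaskara et al. [10] the idea of moving from an interior point by an amount proportional to its slack.

**Differential privacy:** We use tree aggregation [13], [14] with the noise padding of Agarwal and Singh [15]. Combining a privatized public signal with local data is the billboard model of [16].

**Motivations:** DPSDA assembles the decision from the $i$-th entry of each node's estimate $\mathbf y_i$. This preserves membership in a box. The classification experiment in [1], however, is displayed with a norm constraint, for which the rule can fail: the unit vectors $\mathbf y_i=\mathbf e_i$ assemble into a vector of norm $\sqrt n$. It is therefore natural to ask which constraints a network can share cheaply.

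TABLE 1: Related References

| Reference | Feasible set | Feasible in every round | Private | Effect of the network |
|---|---|---|---|---|
| [3] | product | ✓ | × | multiplies $\sqrt T$ |
| [1] | product | ✓ | ✓ | multiplies $\sqrt T$ |
| [5] | coupled | × | × | multiplies $\sqrt T$ |
| Reduction to [7] | any body | ✓ | × | $\sqrt{\tau T}$ |
| This paper | any body | ✓ | ✓ | adds $\tau\Gamma_K(T/\tau)$, up to a logarithm |

### 1.2 Contributions

We introduce slack-allocating dual averaging (SADA). The nodes compute a common interior point from old, noisy information, and each node moves its own coordinate around that point using fresh information. The gain from these local moves cancels the loss caused by the delay.

The instance SADA-G works on every convex body (Theorem 2). We prove a lower bound in terms of the same quantity $\Gamma_K$, valid for all randomized protocols with unrestricted messages (Theorem 3). Together they give the minimax regret up to logarithms (Theorem 4). The instance SADA-B, for the Euclidean ball, is optimal up to universal constants in the non-private case (Theorem 5). It also shows that the logarithm in the general upper bound is sometimes necessary.

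### 1.3 Organization and Notations

Section 2 sets up the problem. Section 3 gives SADA and a generic regret bound. Sections 4 and 5 treat general bodies and the ball, Section 6 computes examples, and Section 7 concludes. Proofs are in the appendices.

| Notation | Definition |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\mathbf v\rVert_M$ | the Euclidean norm, and $(\mathbf v^\top M\mathbf v)^{1/2}$ |
| $\mathbf e_i$ | the $i$-th coordinate vector |
| $K$, $D$ | a compact convex set with nonempty interior, and its diameter |
| $h_K(\mathbf v)$ | $\max_{\mathbf x\in K}\langle\mathbf v,\mathbf x\rangle$ |
| box | a product of intervals in the given coordinates |

## 2 Preliminaries

### 2.1 Graph Theory

There are $n\ge2$ nodes, which communicate over a digraph $\mathcal G(t)$ at the end of round $t$. The network has *latency at most* $\tau$ if anything observed in any round $t$ can be relayed to all nodes before round $t+\tau$.

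A static strongly connected digraph has latency equal to its diameter. The $B$-strongly connected networks of [1] have latency at most $nB$, since each full period informs a new node. The *periodic network* is complete when $\tau$ divides $t$ and has no links otherwise. It has latency $\tau$ and is $\tau$-strongly connected.

### 2.2 Problem Formulation

Let $K\subset\mathbb R^n$. The losses $f_1,\dots,f_T$ are fixed in advance. In round $t$, node $i$ chooses $x_i(t)$, observes $\partial_if_t$ at one point of $K$ of its choice, and sends messages. Nodes may use independent private coins as well as public coins.

**Assumption 1.** Each $f_t$ is convex on $K$, satisfies $\|\nabla f_t\|\le L$, and has a $G$-Lipschitz gradient.

The case $G=0$ is that of linear losses. A protocol is *feasible* if, for every loss sequence, $\mathbf x(t)=(x_1(t),\dots,x_n(t))\in K$ almost surely for all $t$. Its regret is
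$$\bar{\mathcal R}=\mathbb E\sum_{t=1}^Tf_t(\mathbf x(t))-\min_{\mathbf v\in K}\sum_{t=1}^Tf_t(\mathbf v).$$

### 2.3 Attack Model and Differential Privacy

As in [1], the attacker wiretaps every link. The *transcript* consists of all messages and public coins. The local decisions are not part of it.

**Definition 1.** A protocol is $\epsilon$-private if replacing one loss changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

Thus $\epsilon$ covers the whole horizon, and $\epsilon=\infty$ means no privacy. Let $\mathcal R^*$ be the minimax regret of feasible $\epsilon$-private protocols under Assumption 1, maximized over networks of latency at most $\tau$.

### 2.4 Caps and Barriers

For a unit vector $\boldsymbol\theta$ and a depth $s>0$, define the cap
$$C(\boldsymbol\theta,s)=\{\mathbf x\in K:\langle\boldsymbol\theta,\mathbf x\rangle\ge h_K(\boldsymbol\theta)-s\}.$$
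Let $W_i(\boldsymbol\theta,s)$ be the length of its projection on the $i$-th axis. Let $r_i(\boldsymbol\theta,s)$ be the length of its longest chord parallel to $\mathbf e_i$. Inside the cap, node $i$ can move by $W_i$ if the others cooperate, but only by $r_i$ if they stand still.

**Definition 2.** The *coordination modulus* of $K$ is
$$\Gamma_K(N)=\sup_{i,\boldsymbol\theta,s}\ \min\Big\{\frac{W_i(\boldsymbol\theta,s)^2}{r_i(\boldsymbol\theta,s)},\ Ns,\ \sqrt N\,W_i(\boldsymbol\theta,s)\Big\}.$$

It is nondecreasing in $N$ and at most $D\sqrt N$.

**Proposition 1** ([18, Chapter 4]). Let $\phi$ be self-concordant on $\operatorname{int}K$ and tend to infinity at the boundary. For $\mathbf x\in\operatorname{int}K$, put $\rho=\|\mathbf y-\mathbf x\|_{\nabla^2\phi(\mathbf x)}$.

- (a) If $\rho\le1$, then $\mathbf y\in K$.
- (b) If $\mathbf y\in\operatorname{int}K$, then $\langle\nabla\phi(\mathbf y)-\nabla\phi(\mathbf x),\mathbf y-\mathbf x\rangle\ge\rho^2/(1+\rho)$.
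- (c) If $\rho<1$, then $\nabla^2\phi(\mathbf y)\preceq(1-\rho)^{-2}\nabla^2\phi(\mathbf x)$.
- (d) If $\phi$ is a $\nu$-self-concordant barrier, then $\nu\ge1$ and $\langle\nabla\phi(\mathbf x),\mathbf y-\mathbf x\rangle\le\nu$ for $\mathbf y\in K$.

Adding a convex quadratic preserves self-concordance.

Fix a $\nu$-self-concordant barrier $\psi$ for $K$. One with $\nu=n$ always exists [19]. After a translation, we assume $\min\psi=\psi(\mathbf 0)=0$.

## 3 The Basic Framework and Regret Bound

### 3.1 The Basic Framework: SADA

Divide time into $N=\lceil T/b\rceil$ blocks of integer length $b\ge\tau$, padding the last block with zero losses. For parameters $\eta,\mu>0$, put
$$\phi(\mathbf x)=\psi(\mathbf x)+\tfrac{\eta\mu}{2}\|\mathbf x\|^2 .$$
The use of a barrier as a regularizer follows [17]. An instance of the framework also specifies a diagonal matrix $\Lambda(\mathbf c)=\operatorname{diag}(\lambda_i(\mathbf c))\succeq0$ for each $\mathbf c\in\operatorname{int}K$.

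**Protocol 1 (SADA).** Set $\tilde{\mathbf z}_{-1}=\tilde{\mathbf z}_0=\mathbf 0$. In block $k=1,\dots,N$, node $i$ does the following.

1. Compute the *anchor* $\mathbf c_k=\arg\min_{\mathbf x}\{\eta\langle\tilde{\mathbf z}_{k-2},\mathbf x\rangle+\phi(\mathbf x)\}$, and set $m_i=0$.
2. In the $j$-th round $t$ of the block, play
$$x_i(t)=c_{k,i}-2\,(2-j/b)\,\lambda_i(\mathbf c_k)\,m_i.\tag{1}$$
Then observe $g_i(t)=\partial_if_t(\mathbf c_k)$ and add it to $m_i$.
3. At the end of the block, set $u_{k,i}=m_i$ and broadcast $\tilde z_{k,i}=\sum_{l\le k}u_{l,i}+\zeta_{k,i}$. All nodes relay these numbers.

Since $b\ge\tau$, every node knows $\tilde{\mathbf z}_{k-2}$ when block $k$ begins. We set $\mathbf u_k=\boldsymbol\zeta_k=\mathbf 0$ for $k\le0$.

To generate the noise, let $\ell=\lfloor\log_2N\rfloor+1$. Node $i$ draws an independent Laplace variable of scale $2\sqrt nL\ell/\epsilon$ for each dyadic interval of blocks. It forms $\zeta_{k,i}$ by adding the variables in the dyadic decomposition of $[1,k]$, together with enough fresh copies to make exactly $\ell$ terms. Hence $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_N$ have the same law, with
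$$\sigma^2:=\mathbb E\|\boldsymbol\zeta_k\|^2=8n^2L^2\ell^3/\epsilon^2 .$$

**Lemma 1.** SADA is $\epsilon$-private.

*Proof.* See Appendix A.

### 3.2 The Generic Regret Bound

Write $\Lambda_k=\Lambda(\mathbf c_k)$ and $M_k=\eta\,\nabla^2\phi(\mathbf c_k)^{-1}$. Then
$$M_k\preceq\eta\,\nabla^2\psi(\mathbf c_k)^{-1},\qquad M_k\preceq I/\mu.\tag{2}$$

**Theorem 1.** Suppose that $5\eta bLD\le1$, $\Lambda_k\preceq\bar\lambda I$, $8Gb\bar\lambda\le1$, and all decisions lie in $K$. For every realization of the noise, every $\mathbf v\in K$ and every $\boldsymbol\zeta\in\mathbb R^n$,
$$\begin{aligned}\sum_{t=1}^T\big(f_t(\mathbf x(t))-f_t(\mathbf v)\big)\le{}&\underbrace{\frac{\nu\log(eN)}\eta+\frac{\mu D^2}2+2\bar\lambda L^2T}_{(\mathrm E1)}+\underbrace{\sum_{k=1}^N\mathbf u_k^\top(6M_k-\Lambda_k)\mathbf u_k}_{(\mathrm E2)}\\&+\underbrace{D\|\boldsymbol\zeta\|+\frac{40}\mu\sum_{k=1}^N\|\boldsymbol\zeta_{k-2}-\boldsymbol\zeta\|^2}_{(\mathrm E3)}.\end{aligned}$$

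*Proof.* See Appendix B.

In (E2), $6M_k$ accounts for the staleness of the anchor and $\Lambda_k$ for the gain from the local moves. We therefore want a diagonal matrix that dominates $6M_k$ and keeps (1) feasible. To handle (E3), put
$$\omega=\sigma\ \text{ if }G=0,\qquad\omega=\sigma\sqrt N\ \text{ if }G>0.$$

**Lemma 2.** There is a joint law of $(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_N,\boldsymbol\zeta)$ that preserves $\bar{\mathcal R}$ and the law of each $\boldsymbol\zeta_k$, and under which $\mathbb E[(\mathrm E3)]\le D\omega+80\omega^2/\mu$.

*Proof.* See Appendix A.

## 4 SADA-G and Its Analysis

### 4.1 SADA-G

**Algorithm 1 (SADA-G).** Run SADA with
$$1/\eta=bL\big(5D+240n^{3/2}\nu\,\Gamma_K(N)\big),\qquad\mu=48nGb+(L\sqrt{nT}+\omega)/D.$$
At a point $\mathbf c$, write $H=\nabla^2\psi(\mathbf c)$ and $A=H^{-1}$. Call node $i$ *active* if
$$24n^{3/2}\eta bL\,A_{ii}\sqrt{H_{ii}}\le1.\tag{3}$$
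Set $\lambda_i(\mathbf c)=6n\min\{\eta A_{ii},1/\mu\}$ for active nodes, and $\lambda_i(\mathbf c)=0$ for the others.

The next lemma relates the test (3) to the caps of $K$.

**Lemma 3.** Let $\mathbf c\in\operatorname{int}K$ and $Z>0$ satisfy $\|\nabla\psi(\mathbf c)\|\le Z$. There is a cap of depth $s\ge1/Z$ such that, for all $i$,
$$W_i\ge\sqrt{A_{ii}},\qquad r_i\le10\nu/\sqrt{H_{ii}}.$$

*Proof.* See Appendix C.

### 4.2 Regret Analysis

**Theorem 2.** For every $K$ and every network of latency at most $b$, SADA-G is feasible and $\epsilon$-private, and
$$\bar{\mathcal R}\le13LD\sqrt{nT}+48nGD^2b+2\nu bL\big(5D+240n^{3/2}\nu\,\Gamma_K(N)\big)\log(eN)+88D\omega .$$

*Proof.* See Appendix D.

### 4.3 Optimality

In this subsection, $1\le\tau\le T$ and $N=\lceil T/\tau\rceil$.

**Theorem 3.** Suppose that $\Gamma_K(N)\ge192D$. On the periodic network, every feasible protocol has
$$\bar{\mathcal R}\ge L\tau\,\Gamma_K(N)/1536$$
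for some sequence of linear losses.

*Proof.* See Appendix E.

**Lemma 4.** If $K$ is not a box, there is $c_K>0$ such that every feasible $\epsilon$-private protocol on the periodic network has $\bar{\mathcal R}\ge c_KL(\sqrt T+\tau+\min\{T,1/\epsilon\})$ for some sequence of linear losses.

*Proof.* See Appendix F.

**Theorem 4.** Fix $L>0$, $G\ge0$ and a convex body $K$ that is not a box. Put
$$\Phi=\sqrt T+\tau\,\Gamma_K(N)+\min\{T,1/\epsilon\}.$$
There are $c,C>0$, depending only on $K,L,G$, such that:

- (a) $\mathcal R^*\ge c\,\Phi$ for all $\epsilon\in(0,\infty]$.
- (b) $\mathcal R^*\le C\big(\sqrt T+\tau\,\Gamma_K(N)\log(eN)\big)$ if $\epsilon=\infty$.
- (c) $\mathcal R^*\le C\,\Phi\log^{3/2}(eN)$ if $G=0$ or $\epsilon\ge\tau^{-1/2}$.

*Proof.* See Appendix G.

**Remark 1.** The same statements hold for the worst $B$-strongly connected network, with $B$ in place of $\tau$. The periodic network gives the lower bound. For the upper bounds, take $b=nB$ and use the monotonicity of $\Gamma_K$.

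## 5 SADA-B and Its Analysis

### 5.1 SADA-B

Let $K$ be the Euclidean unit ball and $\psi(\mathbf x)=-\log(1-\|\mathbf x\|^2)$, for which $\nu=1$ [18].

**Algorithm 2 (SADA-B).** Run SADA with
$$1/\eta=24bL,\qquad\mu=48Gb+L\sqrt T+\omega,\qquad\Lambda(\mathbf c)=6\min\{\eta(1-\|\mathbf c\|),1/\mu\}\,I.$$

### 5.2 Regret Analysis and Optimality

**Theorem 5.** On every network of latency at most $b$, SADA-B is feasible and $\epsilon$-private, and
$$\bar{\mathcal R}\le14L\sqrt T+24Lb\log(eN)+96Gb+84\omega.$$
Conversely, let $\tau\le T$, and consider the periodic network or any static strongly connected digraph of diameter $\tau$. Every feasible protocol has, for some sequence of linear losses,
$$\bar{\mathcal R}\ge\max\Big\{L\sqrt{T/2},\ \frac{L\tau}{192}\log\frac{eT}\tau\Big\}.$$

*Proof.* See Appendix H.

For $G\le L$ and $\epsilon=\infty$, the minimax regret on each of these networks is therefore $\Theta(L\sqrt T+L\tau\log(eT/\tau))$, with universal constants. The ball retains the centralized rate for latencies up to order $\sqrt T/\log T$.

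## 6 Examples

**Proposition 2.** With constants depending only on $K$:

- (a) If $K$ is a polytope other than a box, then $\Gamma_K(N)\asymp\sqrt N$.
- (b) If $K$ is the unit $\ell_p$ ball with $1<p<\infty$, then $\Gamma_K(N)\asymp1$.
- (c) If $K$ is the planar unit $\ell_p$ ball rotated by $45^\circ$, with $2\le p<\infty$, then $\Gamma_K(N)\asymp N^{(p-2)/(2p-2)}$.

*Proof.* See Appendix I.

TABLE 2: Non-private minimax regret. The last two rows are up to a factor $\log(eT/\tau)$.

| Feasible set | Regret |
|---|---|
| Polytope other than a box | $\sqrt{\tau T}$ |
| Euclidean ball | $\sqrt T+\tau\log(eT/\tau)$ |
| $\ell_p$ ball, $1<p<\infty$ | $\sqrt T+\tau$ |
| Rotated $\ell_p$ disc, $2\le p<\infty$ | $\sqrt T+\tau^{p/(2p-2)}T^{(p-2)/(2p-2)}$ |

The upper bound in the first row is the delayed-feedback bound [7]. The exponent in (c) also appears for follow-the-leader on uniformly convex sets, under a growth assumption on the gradients [12]. That rate is invariant under rotations. Parts (b) and (c) show that the present one is not: a flat piece of boundary is costly when moving along it requires several nodes to act together.

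## 7 Conclusion

Up to a logarithm, the cost of sharing a convex constraint over a slow network is determined by the widths and axis-parallel chords of its caps. For linear losses, private messages add a term whose order is the same for every body other than a box.

We have not optimized the polynomial dependence on $n$ in Theorem 2. For nonlinear losses with $\epsilon<\tau^{-1/2}$, our bounds remain valid but need not match. For bodies other than the ball, the characterization concerns the worst network of a given latency, and individual networks remain to be understood.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Condition on the padding variables. For a dyadic interval $J$, let $\mathbf Y_J$ be $\sum_{k\in J}\mathbf u_k$ plus the noise vector of $J$. The transcript is a function of the $\mathbf Y_J$.

Order the intervals by their right endpoints. The anchors $\mathbf c_k$ with $k\in J$ are determined by earlier $\mathbf Y$'s. The joint density is therefore a product of Laplace densities, with centers determined by the losses and the earlier $\mathbf Y$'s.

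Evaluate this density at the same point for two sequences that differ in one loss. All anchors agree, so only one $\mathbf u_k$ changes, by at most $2\sqrt nL$ in the $1$-norm. Block $k$ belongs to at most $\ell$ intervals. Hence the density ratio is at most $e^\epsilon$. ∎

*Lemma 2.* If $G>0$, keep the actual noise and take $\boldsymbol\zeta=\mathbf 0$. Then $\mathbb E[(\mathrm E3)]\le40N\sigma^2/\mu$.

If $G=0$, the gradients do not depend on the anchors, so a decision in block $k$ depends on the noise only through $\boldsymbol\zeta_{k-2}$. As in [15], we may replace $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_N$ by a single vector $\boldsymbol\zeta$ of the same law without changing any expected loss. Only $k=1,2$ then contribute to the sum in (E3), which gives $\mathbb E[(\mathrm E3)]\le D\sigma+80\sigma^2/\mu$. ∎

## Appendix B: Proof of Theorem 1

For $t$ in block $k$, put $\mathbf d(t)=\mathbf x(t)-\mathbf c_k$. Smoothness and convexity at $\mathbf c_k$ give
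$$f_t(\mathbf x(t))-f_t(\mathbf v)\le\langle\mathbf g(t),\mathbf c_k-\mathbf v\rangle+\langle\mathbf g(t),\mathbf d(t)\rangle+\tfrac G2\|\mathbf d(t)\|^2.\tag{4}$$

*Step 1: the local moves.* Index the rounds of block $k$ by $j=1,\dots,b$. Let $\mathbf m_j=\mathbf g_1+\dots+\mathbf g_j$, $Q_j=\mathbf m_j^\top\Lambda_k\mathbf m_j$ and $\beta_j=2-j/b$. Then $Q_0=0$ and $\mathbf d_j=-2\beta_j\Lambda_k\mathbf m_{j-1}$, so
$$\langle\mathbf g_j,\mathbf d_j\rangle=-\beta_j(Q_j-Q_{j-1})+\beta_j\mathbf g_j^\top\Lambda_k\mathbf g_j,\qquad\tfrac G2\|\mathbf d_j\|^2\le8G\bar\lambda Q_{j-1}\le Q_{j-1}/b.$$
Summation by parts gives $\sum_j\beta_j(Q_j-Q_{j-1})=Q_b+\frac1b\sum_{j<b}Q_j$. Since $\mathbf m_b=\mathbf u_k$, the last two terms of (4) sum over all rounds to at most
$$2\bar\lambda L^2T-\sum_k\mathbf u_k^\top\Lambda_k\mathbf u_k.\tag{5}$$

*Step 2: the undelayed leader.* For $k\ge0$, let $\mathbf w_k$ minimize $\langle\boldsymbol\zeta+\sum_{l\le k}\mathbf u_l,\mathbf x\rangle+\phi(\mathbf x)/\eta$. Put $\mathbf v'=(1-1/N)\mathbf v$. The be-the-leader inequality, which follows by induction from the minimizing property, gives
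$$\sum_{k=1}^N\langle\mathbf u_k,\mathbf w_k-\mathbf v'\rangle\le\frac{\phi(\mathbf v')-\phi(\mathbf w_0)}\eta+\langle\boldsymbol\zeta,\mathbf v'-\mathbf w_0\rangle.$$
By Proposition 1(d), $\frac{d}{da}\psi(a\mathbf v)\le\nu/(1-a)$, so $\psi(\mathbf v')\le\nu\log N$. Also $\phi\ge0$ and $\sum_k\langle\mathbf u_k,\mathbf v'-\mathbf v\rangle\le bLD\le\nu/\eta$. Thus
$$\sum_k\langle\mathbf u_k,\mathbf w_k-\mathbf v\rangle\le\frac{\nu\log(eN)}\eta+\frac{\mu D^2}2+D\|\boldsymbol\zeta\|.\tag{6}$$

*Step 3: the lag of the anchor.* Put $q_k=\|\mathbf u_k\|_{M_k}$ and $\boldsymbol\delta_k=\boldsymbol\zeta_{k-2}-\boldsymbol\zeta$ for $k\ge1$, with $q_0=0$ and $\boldsymbol\delta_0=\mathbf 0$. The optimality conditions give
$$\nabla\phi(\mathbf c_k)-\nabla\phi(\mathbf w_k)=\eta(\mathbf u_k+\mathbf u_{k-1}-\boldsymbol\delta_k),\tag{7}$$
$$\nabla\phi(\mathbf c_{k-1})-\nabla\phi(\mathbf c_k)=\eta(\mathbf u_{k-2}+\boldsymbol\delta_k-\boldsymbol\delta_{k-1})\qquad(k\ge2).\tag{8}$$

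Fix $k$. Write $|\cdot|$ for the norm defined by $\nabla^2\phi(\mathbf c_k)$, and $|\cdot|_*=\eta^{-1/2}\|\cdot\|_{M_k}$ for its dual. Proposition 1(a) gives $|\mathbf y|_*\le\frac D2\|\mathbf y\|$, so $\eta|\mathbf u_l|_*\le1/10$ for every $l$. Proposition 1(b) gives
$$a:=|\nabla\phi(\mathbf y)-\nabla\phi(\mathbf c_k)|_*\le\tfrac13\quad\Longrightarrow\quad|\mathbf y-\mathbf c_k|\le\frac a{1-a}\le\tfrac32a.\tag{9}$$

Suppose first that $\|\boldsymbol\delta_k\|^2$ and $\|\boldsymbol\delta_{k-1}\|^2$ are both at most $\mu/(100\eta)$. By (2), the right sides of (7) and (8) then have dual norm at most $3/10$. For $k\ge2$, (9) yields $|\mathbf c_{k-1}-\mathbf c_k|\le1/2$, and Proposition 1(c) yields $M_k\preceq4M_{k-1}$. Applying (9) to $\mathbf w_k$, we get
$$\langle\mathbf u_k,\mathbf c_k-\mathbf w_k\rangle\le\tfrac32q_k\Big(q_k+2q_{k-1}+\frac{\|\boldsymbol\delta_k\|}{\sqrt\mu}\Big)\le\tfrac92q_k^2+\tfrac32q_{k-1}^2+\frac{3\|\boldsymbol\delta_k\|^2}{8\mu}.$$
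In the remaining case,
$$\langle\mathbf u_k,\mathbf c_k-\mathbf w_k\rangle\le bLD\le\frac1{5\eta}\le\frac{20}\mu\big(\|\boldsymbol\delta_k\|^2+\|\boldsymbol\delta_{k-1}\|^2\big).$$
Summing over $k$ gives
$$\sum_k\langle\mathbf u_k,\mathbf c_k-\mathbf w_k\rangle\le6\sum_kq_k^2+\frac{40}\mu\sum_k\|\boldsymbol\delta_k\|^2.\tag{10}$$
Adding (5), (6) and (10) proves the theorem. ∎

## Appendix C: Proof of Lemma 3

Put $\mathbf z=\nabla\psi(\mathbf c)$ and $C=\{\mathbf y\in K:\langle\mathbf z,\mathbf y-\mathbf c\rangle\ge-1\}$. If $\mathbf z\ne\mathbf 0$, this is a cap of depth at least $1/\|\mathbf z\|$. If $\mathbf z=\mathbf 0$, then $C=K$, which is a cap of every depth $s\ge D$.

Both points $\mathbf c\pm A\mathbf e_i/\sqrt{A_{ii}}$ lie in $K$ by Proposition 1(a). At least one of them lies in $C$, as does $\mathbf c$. Hence $W_i\ge\sqrt{A_{ii}}$.

Now let $\mathbf y\in C$ and $\rho=\|\mathbf y-\mathbf c\|_H$. If $\rho\ge4$, put $\mathbf h=(\mathbf y-\mathbf c)/\rho$. The point $\mathbf c+\mathbf h$ is interior, and Proposition 1(b) gives
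$$\langle\nabla\psi(\mathbf c+\mathbf h),\mathbf h\rangle\ge\tfrac12+\langle\mathbf z,\mathbf h\rangle\ge\tfrac12-\tfrac1\rho\ge\tfrac14 .$$
Proposition 1(d) at $\mathbf c+\mathbf h$ then gives $(\rho-1)/4\le\nu$. So $\rho\le5\nu$ in all cases, and therefore $r_i\sqrt{H_{ii}}\le10\nu$. ∎

## Appendix D: Proof of Theorem 2

Privacy is Lemma 1. Write $\Gamma=\Gamma_K(N)$.

*Feasibility.* All nodes query the same anchor, so $\|\mathbf m\|\le bL$. By (1) and (3),
$$\|\mathbf x(t)-\mathbf c_k\|_H\le\sum_{i\text{ active}}24n\eta A_{ii}\sqrt{H_{ii}}\,|m_i|\le\frac{\|\mathbf m\|_1}{\sqrt n\,bL}\le1.$$
Thus $\mathbf x(t)\in K$ for every realization of the noise.

*Regret.* We show that
$$\bar{\mathcal R}\le\frac{2\nu\log(eN)}\eta+\mu D^2+\frac{12nL^2T}\mu+87D\omega.\tag{11}$$
Substituting $\eta$ and $\mu$ then gives the theorem.

If $\mu D>LbN$, then $\bar{\mathcal R}\le LDT\le\mu D^2$ and (11) holds. Assume therefore that $\mu D\le LbN$. Theorem 1 applies with $\bar\lambda=6n/\mu$. Under the law of Lemma 2, $\mathbb E[(\mathrm E3)]\le81D\omega$. It remains to bound (E2).

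Every positive semidefinite $n\times n$ matrix is at most $n$ times its diagonal part. Together with (2), this gives
$$\mathbf u_k^\top(6M_k-\Lambda_k)\mathbf u_k\le6n\eta\sum_{i\text{ inactive}}A_{ii}u_{k,i}^2.\tag{12}$$

Consider a block with $\|\boldsymbol\zeta_{k-2}\|\le LbN$. Then
$$\|\nabla\psi(\mathbf c_k)\|=\eta\|\tilde{\mathbf z}_{k-2}+\mu\mathbf c_k\|\le3\eta LbN.$$
The cap of Lemma 3 therefore has $Ns\ge1/(3\eta bL)>\Gamma$. For an inactive node it also has
$$\frac{W_i^2}{r_i}\ge\frac{A_{ii}\sqrt{H_{ii}}}{10\nu}>\frac1{240n^{3/2}\nu\eta bL}\ge\Gamma.$$
Two of the three quantities in Definition 2 exceed $\Gamma$, so the third does not. Hence $A_{ii}\le W_i^2\le\Gamma^2/N$. By (12), all such blocks together contribute at most $6n\eta b^2L^2\Gamma^2\le1/\eta$.

Any other block contributes at most $6\|\mathbf u_k\|^2/\mu\le6\|\boldsymbol\zeta_{k-2}\|^2/(N^2\mu)$. The expected total over these blocks is at most $6\sigma^2/\mu\le6D\omega$. This proves (11). ∎

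## Appendix E: Proof of Theorem 3

Choose $i$ and a cap $C(\boldsymbol\theta,s)$, with $W=W_i$ and $r=r_i$, such that
$$\gamma:=\min\{W^2/r,\ Ns,\ W\sqrt N\}\ge\Gamma_K(N)/2\ge96W.$$
Set $p=\gamma^2/(576NW^2)$ and $\alpha=pr/s$. The three upper bounds on $\gamma$ imply
$$p\le\frac1{576},\qquad\alpha s=pr\le\frac\gamma{576N},\qquad\alpha\le1.\tag{13}$$
A chord of length $r$ parallel to $\mathbf e_i$ fits in the cap, so $|\theta_i|r\le s$. Hence $\alpha|\theta_i|\le p$.

*The losses.* Let $N_0=\lfloor T/\tau\rfloor\ge N/2$. Draw independent $\xi_1,\dots,\xi_{N_0}\in\{-1,0,1\}$ with $\mathbb P(\xi_k=\pm1)=(p\pm\alpha\theta_i)/2$. Put
$$\mathbf a_k=\alpha(\boldsymbol\theta-\theta_i\mathbf e_i)+\xi_k\mathbf e_i,$$
so that $\mathbb E\mathbf a_k=\alpha\boldsymbol\theta$ and $\|\mathbf a_k\|\le2$. In the $k$-th block of $\tau$ rounds, use $f_t(\mathbf x)=-\frac L2\langle\mathbf a_k,\mathbf x\rangle$. Use zero losses after block $N_0$.

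*The protocol's gain.* Fix a round in block $k$, and condition on all coins and on $\xi_1,\dots,\xi_{k-1}$. No node other than $i$ has any information about $\xi_k$. Its three possible values thus lead to decisions $\mathbf x^-,\mathbf x^0,\mathbf x^+$ that agree outside coordinate $i$. All three lie in $K$ almost surely, since only finitely many loss sequences are involved. With $\bar{\mathbf x}=(\mathbf x^++\mathbf x^-)/2$, the conditional expectation of $\langle\mathbf a_k,\mathbf x(t)\rangle$ is
$$\alpha\langle\boldsymbol\theta,\bar{\mathbf x}\rangle+\tfrac p2(x_i^+-x_i^-).\tag{14}$$

Let $d=h_K(\boldsymbol\theta)-\langle\boldsymbol\theta,\bar{\mathbf x}\rangle$. The depths of $\mathbf x^\pm$ are nonnegative and sum to $2d$, so each is at most $2d$. Shrinking toward a maximizer of $\langle\boldsymbol\theta,\cdot\rangle$ by the factor $1/\max\{1,2d/s\}$ maps both points into $C(\boldsymbol\theta,s)$. Therefore $|x_i^+-x_i^-|\le r\max\{1,2d/s\}$. Since $pr=\alpha s$, expression (14) is at most
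$$\alpha h_K(\boldsymbol\theta)-\alpha d+\alpha\max\{s/2,d\}\le\alpha\big(h_K(\boldsymbol\theta)+s/2\big).\tag{15}$$

*The comparator's gain.* Write $\sum_k\mathbf a_k=N_0\alpha\boldsymbol\theta+Y\mathbf e_i$, where $Y=\sum_k(\xi_k-\alpha\theta_i)$ has mean zero. Choose a point of the cap with the largest or the smallest $i$-th coordinate, according to the sign of $Y$. This gives
$$\mathbb E\,h_K\Big(\sum_k\mathbf a_k\Big)\ge N_0\alpha\big(h_K(\boldsymbol\theta)-s\big)+\tfrac W2\,\mathbb E|Y|.\tag{16}$$
The variance $V$ of $Y$ satisfies
$$V\ge N_0(p-p^2)\ge Np/4=\big(\gamma/(48W)\big)^2\ge4.$$
The summands of $Y$ are bounded by $2$, so $\mathbb EY^4\le3V^2+4V\le4V^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{V^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt V}2\ge\frac\gamma{96W}.$$

By (13), (15) and (16), the regret averaged over the $\xi_k$ is at least
$$\frac{L\tau}2\Big(\frac\gamma{192}-\frac32N_0\alpha s\Big)\ge\frac{L\tau\gamma}{768}\ge\frac{L\tau\,\Gamma_K(N)}{1536}.$$
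Some fixed sequence attains at least this average. ∎

## Appendix F: Proof of Lemma 4

Let $\boldsymbol\theta$ be the direction of a diameter of $K$. The losses $\pm L\langle\boldsymbol\theta,\mathbf x\rangle$ with independent uniform signs give regret at least $LD\sqrt{T/8}$, by Khintchine's inequality.

Since $K$ is not a box, there is $\mathbf a\in\{\pm1\}^n$ with
$$\kappa:=\sum_ih_K(a_i\mathbf e_i)-h_K(\mathbf a)>0.$$
Indeed, otherwise $K$ would contain every vertex of its bounding box.

Fix $T_0\le T$. For the first $T_0$ rounds, let sequence $0$ use the loss $-L\langle\mathbf a,\mathbf x\rangle/\sqrt n$, and let sequence $i$ use $-La_ix_i/\sqrt n$. All later losses are zero. Put
$$\Delta_i=\sum_{t\le T_0}\big(h_K(a_i\mathbf e_i)-a_ix_i(t)\big)\ge0.$$
The regret on sequence $i$ is $L\,\mathbb E_i\Delta_i/\sqrt n$. Feasibility on sequence $0$ gives $\sum_i\mathbb E_0\Delta_i\ge\kappa T_0$. Node $i$ observes the same derivatives on sequences $0$ and $i$.

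If $T_0=\tau$, no message arrives before these decisions are made, so $\mathbb E_i\Delta_i=\mathbb E_0\Delta_i$.

If $T_0=\min\{T,\lfloor1/\epsilon\rfloor\}$, we use the rectangle property of protocols with independent private coins: given the transcript, the law of node $i$'s coins depends on the inputs only through node $i$'s own input. Thus the conditional expectation of $\Delta_i$ is the same nonnegative function of the transcript on sequences $0$ and $i$. These sequences differ in $T_0$ losses, so group privacy gives $\mathbb E_i\Delta_i\ge e^{-1}\mathbb E_0\Delta_i$.

In both cases, some sequence has regret at least $L\kappa T_0/(en^{3/2})$. The largest of the three bounds proves the lemma, with the rounding of $1/\epsilon$ absorbed by the $\sqrt T$ term. ∎

## Appendix G: Proof of Theorem 4

For (a), combine Lemma 4 with Theorem 3 when $\Gamma_K(N)\ge192D$. Otherwise $\tau\Gamma_K(N)\le192D\tau$, and Lemma 4 suffices.

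For (b) and (c), apply Theorem 2 with $b=\tau$. Taking the cap $K$ with a large depth, and using $r_i\le W_i$, shows that $\Gamma_K(N)\ge D/\sqrt n$. Since feasible protocols also satisfy $\bar{\mathcal R}\le LDT$, we obtain
$$\mathcal R^*\le C\big(\sqrt T+\tau\Gamma_K(N)\log(eN)+\min\{T,\omega\}\big).$$
If $\epsilon=\infty$, then $\omega=0$. If $G=0$, then $\omega=\mathcal O(\epsilon^{-1}\log^{3/2}(eN))$. If $\epsilon\ge\tau^{-1/2}$, then $\sqrt N/\epsilon\le\sqrt{2T}$, so $\omega=\mathcal O(\sqrt T\log^{3/2}(eN))$. ∎

## Appendix H: Proof of Theorem 5

*Upper bound.* Privacy is Lemma 1. By (1),
$$\|\mathbf x(t)-\mathbf c_k\|\le24\eta(1-\|\mathbf c_k\|)\,bL=1-\|\mathbf c_k\|,$$
so SADA-B is feasible. Moreover,
$$\nabla^2\psi(\mathbf c)\succeq\frac{2I}{1-\|\mathbf c\|^2}\succeq\frac I{1-\|\mathbf c\|}.$$
By (2), $6M_k\preceq\Lambda_k$, and so $(\mathrm E2)\le0$. Theorem 1 with $D=2$ and $\bar\lambda=6/\mu$, together with Lemma 2, gives
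$$\bar{\mathcal R}\le24Lb\log(eN)+2\mu+12L^2T/\mu+82\omega.$$
Substituting $\mu$ proves the bound.

*Lower bound.* The term $L\sqrt{T/2}$ was obtained in Appendix F. For the other term we adapt the Bayesian argument of [11]. Choose nodes $i,j$ at distance $\tau$ from $i$ to $j$, or any two nodes of the periodic network.

Draw $P$ uniformly from $[0,1]$, and then independent Bernoulli($P$) variables $\xi_k$ for $k\le N_0=\lfloor T/\tau\rfloor$. In the $k$-th block of $\tau$ rounds, use $f_t(\mathbf x)=-L(\xi_kx_i+x_j)/\sqrt2$. Use zero losses afterwards.

During block $k$, the decision $x_j(t)$ depends only on the coins and on $\xi_1,\dots,\xi_{k-1}$. Feasibility forces $x_i(t)\le\sqrt{1-x_j(t)^2}$. Put $P_k=\mathbb E[P\mid\xi_1,\dots,\xi_{k-1}]$ and $F(p)=\sqrt{1+p^2}$. Since $\xi_k\ge0$,
$$\mathbb E[\xi_kx_i(t)+x_j(t)]\le\mathbb E\Big[P_k\sqrt{1-x_j(t)^2}+x_j(t)\Big]\le\mathbb EF(P_k).$$

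The comparator $(P\mathbf e_i+\mathbf e_j)/F(P)$ achieves $\mathbb EF(P)$ instead. We have $F''\ge2^{-3/2}$ on $[0,1]$, and the Beta posterior gives $\mathbb E(P-P_k)^2=1/(6(k+1))$. The average regret is therefore at least
$$\frac{L\tau}{\sqrt2}\sum_{k=1}^{N_0}\frac{2^{-5/2}}{6(k+1)}\ge\frac{L\tau}{96}\sum_{k=1}^{N_0}\frac1k\ge\frac{L\tau}{192}\log\frac{eT}\tau.\qquad∎$$

## Appendix I: Proof of Proposition 2

(a) Suppose that all edges of $K$ are parallel to coordinate axes. Then the tangent cone at each vertex is an orthant, and $K$, being the intersection of these cones, is a box. Hence $K$ has an edge $E$ parallel to no axis.

Let $\boldsymbol\theta$ expose $E$, and let coordinate $i$ vary along $E$. Then $W_i(\boldsymbol\theta,s)\gtrsim1$. A point of $C(\boldsymbol\theta,s)$ is a convex combination of vertices with total weight $\mathcal O(s)$ outside $E$, so it lies within $\mathcal O(s)$ of $E$. Since $\mathbf e_i$ is not parallel to $E$, this gives $r_i\lesssim s$. Taking $s=N^{-1/2}$ proves the lower bound. The upper bound is $\Gamma_K(N)\le D\sqrt N$.

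(b) The lower bound was noted in Appendix G. It suffices to bound $W_i^2/r_i$ for $s\le D$, since deeper caps equal $K$.

Let $F(\mathbf x)=\sum_j|x_j|^p$, and let $\mathbf a$ maximize $\langle\boldsymbol\theta,\cdot\rangle$ on $K$. Then $\nabla F(\mathbf a)$ is a bounded positive multiple of $\boldsymbol\theta$. For $\mathbf y$ in the cap, it follows that
$$F(\mathbf y)-F(\mathbf a)-\langle\nabla F(\mathbf a),\mathbf y-\mathbf a\rangle\lesssim s.$$
The left side is a sum of nonnegative terms, one per coordinate. With $d=y_i-a_i$, the $i$-th term is
$$p(p-1)\,d^2\int_0^1(1-u)\,|a_i+ud|^{p-2}\,du\gtrsim d^2(|a_i|+|d|)^{p-2}.$$
Let $\rho$ be the largest value of $|d|$ in the cap. Then $r_i\le W_i\le2\rho$ and
$$\rho^2(|a_i|+\rho)^{p-2}\lesssim s.\tag{17}$$

The point $(1-s/D)\mathbf a$ lies in the cap and has $F\le1-s/D$. Move its $i$-th coordinate in the direction of the sign of $a_i$, or in either direction if $a_i=0$, until the boundary is reached. This does not decrease $\langle\boldsymbol\theta,\cdot\rangle$, so the distance moved is at most $r_i$. Hence
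$$s/D\le p\,r_i(|a_i|+r_i)^{p-1}\lesssim r_i(|a_i|+\rho)^{p-1}.$$
Combining this with (17) gives $W_i^2/r_i\lesssim|a_i|+\rho\le3$.

(c) For $p\ge2$, (17) shows that caps of depth $s\le D$ have diameter $\mathcal O(s^{1/p})$. This property is unaffected by rotation. Each such cap contains a copy of $K$ scaled by $s/D$, so $r_i\gtrsim s$. Therefore
$$\Gamma_K(N)\lesssim1+\sup_{s>0}\min\{s^{2/p-1},Ns\}\lesssim N^{(p-2)/(2p-2)}.$$

For the lower bound, take $\boldsymbol\theta=(1,1)/\sqrt2$ and $s\le1$. The base of this cap has length $2(1-(1-s)^p)^{1/p}\ge2s^{1/p}$, so $W_1\ge\sqrt2\,s^{1/p}$. Also $r_1\le\sqrt2\,s$. At $s=N^{-p/(2p-2)}$, all three quantities in Definition 2 are at least $N^{(p-2)/(2p-2)}$. ∎
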